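# Submodular representation of the cumulative constraint with time windows

Claude

*Autonomous unpublished manuscript*

**Abstract** Magos and Mourtos proved that the schedules of identical tasks, sharing one time window and a constant capacity, have a generalized polymatroid as their convex hull. We keep processing times and demands equal, but give each task its own window and let the capacity vary over time. For unit-length tasks with integer data, and more generally for the instances we call regular, we determine exactly when the theorem survives. The convex hull is a generalized polymatroid if and only if bounds on sums of start times describe it, and if and only if a counting inequality holds on the overlap of every two crossing windows. Adding a second condition gives a criterion that is sufficient without regularity. For capacity at most one it is also necessary, for any processing time, once the windows are tightened. Both conditions can be tested in polynomial time.

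**Keywords** G-polymatroid · Global constraint · Cumulative · Alldifferent · Time windows

**Mathematics Subject Classification 2010** 90C10 · 90C57 · 90B35

## 1 Introduction

A linear description of the solutions of a global constraint allows a solver to treat that constraint by Linear Programming. Such descriptions are known for the *alldifferent* constraint on a common domain [18] and for alldifferent systems with the inclusion property [2, 11]. Valid inequalities for the *cumulative* constraint appear in [8]. A description is especially useful when it is a submodular/supermodular system, as for alldifferent [9], because optimization is then greedy and integrality survives the conjunction of two constraints. Magos and Mourtos [10, Theorems 8 and 13] obtained such a description for the cumulative constraint with identical tasks. They require all tasks to have the same release date and the same deadline, an assumption that branching and propagation quickly destroy.

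The closest result for individual windows is due to Queyranne and Schulz [13]. They obtain a supermodular polyhedron for equal-length jobs with compatible release dates. Their model allows machines of different speeds, which we do not consider, but it has no deadlines. With both release dates and deadlines, feasibility can be decided in polynomial time [1, 4, 15]. Particular two-sided examples come from algebraic combinatorics: certain Bruhat intervals consist of permutations restricted to windows [16], and Bruhat interval polytopes are base polytopes [17]. We know of no earlier characterization of the windows that admit a submodular/supermodular representation.

The current work provides one for tasks of equal length and equal demand, under a capacity that may vary over time. Section 3 treats *regular* instances. These include the setting of [10], unit-length tasks with integer data, and hence alldifferent with interval domains. For them, the representation exists exactly when the overlap of any two crossing windows has room for the tasks that can enter it from either side (Theorem 12). The theorem of [10] is the case of a single window, where there is nothing to check. Section 4 drops regularity. It gives a polynomially testable sufficient condition for every instance (Theorem 15), and shows that it is necessary when the capacity is at most one and the windows are tight (Theorem 17). The integral relaxation of [10] for two constraints extends accordingly.

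## 2 Background

We write $x(K)=\sum_{j\in K}x_j$, and $\chi_K$ for the incidence vector of $K$.

### 2.1 Intervals and difference constraints

Both facts below are standard (e.g. [14]). The first is Hall's theorem for intervals.

**Lemma 1** *Consider a finite multiset of points and a finite family of closed intervals on a line. Each member of the family can be given its own point, lying in it, if and only if every interval $B$ contains at least as many points as members. It suffices to check the intervals $B$ that run from a left end to a right end of members.*

A *difference system* consists of inequalities $y_a-y_b\le c_{ab}$. Its solutions are closed under componentwise maximum, componentwise minimum and addition of a constant. Suppose the system is finite, the $c_{ab}$ are integers, and the solutions with one variable fixed at zero form a bounded set. A shortest path computation then either proves this set empty or finds its greatest and least elements, which are integral.

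### 2.2 Submodularity

All set functions below are finite and vanish on the empty set.

**Definition 2** ([5]) A pair $(f,g)$ of functions on $2^N$ is *strong* if, for all $A,B\subseteq N$,

$$
\begin{aligned}
f(A)+f(B)&\le f(A\cup B)+f(A\cap B),\\
g(A)+g(B)&\ge g(A\cup B)+g(A\cap B),\\
g(A)-f(B)&\ge g(A\setminus B)-f(B\setminus A).
\end{aligned}\tag{1}
$$

In that case $\{x: f(K)\le x(K)\le g(K),\ \forall K\subseteq N\}$ is a *generalized polymatroid (g-polymatroid)*.

**Theorem 3**

(i) ([6]) *Every edge of a g-polymatroid is parallel to some $\chi_{\{j\}}$ or some $\chi_{\{j\}}-\chi_{\{k\}}$.*

(ii) ([5], [10, Theorem 22]) *If $(f_i,g_i)$ is a strong pair on $N_i$ for $i=0,1$, then the system $f_i(K)\le x(K)\le g_i(K)$, $K\subseteq N_i$, $i=0,1$, is totally dual integral (TDI).*

## 3 The Cumulative constraint with time windows

Let $N=\{1,\dots,n\}$ be a set of tasks, each with processing time $p>0$ and demand $c_0>0$. Task $j$ must run inside its *window* $[r_j,d_j]$. If the capacity at time $t$ is $C(t)$, then at most $\delta(t)=\lfloor C(t)/c_0\rfloor$ tasks can run at that time. We assume that $\delta\ge0$ is a right-continuous step function with finitely many breakpoints. A *schedule* is a vector $s\in\mathbb R^N$ such that

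$$
|\{j: s_j\le t<s_j+p\}|\le\delta(t),\quad\forall t\in\mathbb R, \tag{2}
$$

$$
r_j\le s_j\le d_j-p,\quad\forall j\in N. \tag{3}
$$

We denote the convex hull of the schedules by $P$ and assume $P\neq\emptyset$. In statements on running time, the data are rational and $\delta$ is given by its breakpoints and values.

A violation of (2) at $t$ persists on some interval $[t,t+\varepsilon)$. Hence the set of schedules is compact, and the model is symmetric under reversal of time.

**Lemma 4** *Let $A$ consist of the numbers $r_j,d_j$ and the breakpoints of $\delta$. Every extreme point of $P$ has all its coordinates in $\Theta=\{a+ip: a\in A,\ i\in\mathbb Z,\ |i|\le n\}$.*

*Proof* An extreme point $s$ is a schedule. Link two tasks if their start times differ by $0$ or $p$. Suppose that some connected component has no start or completion time in $A$. Shifting it slightly in either direction preserves (3) and the relative order of all starts, completions and breakpoints. Both shifted vectors are therefore schedules, a contradiction. So every component has a start or completion time in $A$, and the claim follows. □

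**Remark 5** Feasibility can be decided in polynomial time by the counting method of [1, 4]. Restrict starts to $\Theta$, and let $y(t)$ be the number of starts up to $t\in\Theta$. Monotonicity of $y$, the total $n$, the inequalities (2) for $t\in\Theta$, and the conditions of Lemma 1 for the intervals $[r_j,d_j-p]$ form a difference system. Trying the values in $\Theta$ also gives the earliest and the latest feasible start of any task.

Let $\gamma_0<\dots<\gamma_q$ be the distinct values among the $r_j$ and $d_j$. *Period* $h$ is the interval $[\gamma_{h-1},\gamma_h]$, and a *run* is a nonempty set of consecutive periods. The window of $j$ is a run $V_j=\{\alpha_j,\dots,\beta_j\}$. A *packing* of period $h$ is a multiset of at most $n$ start times in $[\gamma_{h-1},\gamma_h-p]$ that satisfies (2). Let $m_h$ be the largest size of a packing, and let $m(I)=\sum_{h\in I}m_h$. Table 1 collects the notation.

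**Table 1** Notation for the Cumulative constraint with time windows

| Symbol | Meaning |
|---|---|
| $p$ | common processing time |
| $\delta(t)$ | number of tasks that may run at time $t$ |
| $V_j=\{\alpha_j,\dots,\beta_j\}$ | periods forming the window $[r_j,d_j]$ |
| $m_h$ | largest size of a packing of period $h$ |
| $N(I)$ | set of tasks $j$ with $V_j\subseteq I$ |

**Lemma 6** *Period $h$ has packings $e_{h,1}\le\dots\le e_{h,m_h}$ and $l_{h,1}\le\dots\le l_{h,m_h}$ such that*

(i) *in every packing, the $i$-th smallest element is at least $e_{h,i}$, and the $i$-th largest is at most $l_{h,m_h+1-i}$;*

(ii) *for $0\le k\le m_h$, the multiset $e_{h,1},\dots,e_{h,k},l_{h,k+1},\dots,l_{h,m_h}$ is a packing.*

*Proof* The case $m_h=0$ is trivial. Represent a multiset by the number $y(t)$ of its elements that are at most $t$. Then (2) becomes the difference system $y(t)-y(t-p)\le\delta(t)$.

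For each $i\le m_h$, choose a packing whose $i$-th smallest element is minimum. The maximum $y_e$ of their counting functions represents the required packing $e$. Next choose, for each $i\le m_h$, a packing whose $i$-th largest element is maximum, and add a constant to its counting function so that the final value is $m_h$. The minimum $y_l$ of these functions represents $l$. This proves (i), and also $y_l\le y_e$.

The multiset in (ii) has counting function $\max\{\min\{y_e,k\},y_l\}$. Constant functions solve the difference system, so this function does too. □

By (i), $e$ and $l$ are the only packings of size $m_h$ with smallest and largest sum. They therefore lie in $\Theta$, and they can be computed, together with $m_h$, from the greatest and least solutions of the system in Remark 5. We call the pairs $(h,i)$, $1\le i\le m_h$, *slots* and order them lexicographically.

**Definition 7** A schedule is *regular* if each task runs inside a single period. The convex hull of the regular schedules is $P^{\rm reg}$. The instance is *regular* if $P=P^{\rm reg}$.

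**Remark 8** An instance is regular in each of the following cases.

- All tasks have the same window. This includes the setting of [10].
- The elements of $A$ are congruent modulo $p$, by Lemma 4. This includes $p=1$ with integer data.
- Each of $\gamma_1,\dots,\gamma_{q-1}$ is an endpoint of a nonempty open interval on which $\delta=0$, as in a calendar with breaks between shifts.

For the rest of this section we assume $P^{\rm reg}\ne\emptyset$. Given $K\subseteq N$, consider the difference system consisting of $y_0=0$, $y_q=|K|$ and

$$
|N(I)\cap K|\le y_{h'}-y_{h-1}\le m(I)-|N(I)\setminus K|,\quad\forall I=\{h,\dots,h'\}. \tag{4}
$$

Let $y^+$ and $y^-$ be its greatest and least solutions. We define

$$
f(K)=\sum_{h=1}^q\ \sum_{i=1}^{y^+_h-y^+_{h-1}}e_{h,i},\qquad
g(K)=\sum_{h=1}^q\ \sum_{i=1}^{y^-_h-y^-_{h-1}}l_{h,m_h+1-i}. \tag{5}
$$

**Proposition 9** *The system (4) is solvable, and $f(K)$ and $g(K)$ are the minimum and the maximum of $s(K)$ over regular schedules. Moreover, in every regular schedule the $i$-th smallest start time in $K$ lies between the $i$-th smallest terms of the two sums in (5).*

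*Proof* Apply Lemma 1 to $K$, with $y_h-y_{h-1}$ places in period $h$, and to $N\setminus K$, with the remaining places of the $m_h$ available. It follows that an integer vector $y$ solves the system exactly when some regular schedule has $y_h$ tasks of $K$ in the first $h$ periods, for all $h$.

Let $\gamma_{h-1}\le t<\gamma_h$. By Lemma 6(i), such a schedule starts at most

$$
\min\bigl\{y_h,\ y_{h-1}+|\{i:e_{h,i}\le t\}|\bigr\}
$$

tasks of $K$ by time $t$. This bound is largest for $y=y^+$. It is attained for all $t$ at once by taking an allocation to periods that realizes $y^+$, giving $K$ the first slots of each period, and starting all tasks at their $e$-values. This proves the claims on $f$. Those on $g$ follow by reversing time. □

Thus $f$ and $g$ can be evaluated in polynomial time, and the strongest valid bounds on sums of start times over $P^{\rm reg}$ are

$$
f(K)\le s(K)\le g(K),\quad\forall K\subseteq N. \tag{6}
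$$

We now identify when these bounds suffice. For a run $I=\{h,\dots,h'\}$, let

$$
L(I)=\{j:\alpha_j<h\le\beta_j\le h'\},\qquad R(I)=\{j:h\le\alpha_j\le h'<\beta_j\}.
$$

Let $\lambda(I)$ be the largest number of tasks of $L(I)$ that a regular schedule places in $I$. Define $\rho(I)$ in the same way for $R(I)$. The two maxima are taken separately. By the preceding proof, $\lambda(I)=|K|-y^-_{h-1}$ for $K=L(I)$, and $\rho(I)=y^+_{h'}$ for $K=R(I)$.

**Definition 10** The windows of $j$ and $k$ *cross* if $\alpha_j<\alpha_k\le\beta_j<\beta_k$. Their *overlap* is the run $V_j\cap V_k$. The *overlap condition* holds if every overlap $I$ of two crossing windows satisfies

$$
|N(I)|+\lambda(I)+\rho(I)\le m(I). \tag{7}
$$

To use this condition, add *dummy* tasks with $V_j=\{1,\dots,q\}$ until there are as many tasks as slots. An *assignment* is a bijection $\sigma$ from tasks to slots that sends each $j$ to a slot in a period of $V_j$. Both $(e_{\sigma(j)})_{j\in N}$ and $(l_{\sigma(j)})_{j\in N}$ are regular schedules, and the optimal schedules in Proposition 9 have this form. Hence

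$$
f(K)=\min_\sigma\sum_{j\in K}e_{\sigma(j)},\qquad g(K)=\max_\sigma\sum_{j\in K}l_{\sigma(j)}. \tag{8}
$$

A *swap* exchanges the slots of two tasks so that the result is again an assignment. Given a linear order $\prec$ on the tasks, dummies included, the swap of $j$ and $k$ is *improving* if $j\prec k$ and $\sigma(k)<\sigma(j)$. An assignment with no improving swap is *stable*. The next statement is the key step, and its proof is in the Appendix.

**Lemma 11** *Under the overlap condition, every order $\prec$ has exactly one stable assignment.*

**Theorem 12** *If $P^{\rm reg}\neq\emptyset$, the following are equivalent.*

(a) *$P^{\rm reg}$ is a g-polymatroid.*

(b) *$P^{\rm reg}$ is the set of solutions of (6).*

(c) *Every run satisfies (7).*

(d) *The overlap condition holds.*

*When they hold, $(f,g)$ is a strong pair. For a regular instance, these statements concern $P$ itself.*

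*Proof* A g-polymatroid is defined by bounds on sums, and (6) lists the strongest such bounds. So (a) implies (b). Clearly (c) implies (d).

**(b) implies (c).** Fix a run $I$ with right end $\gamma$. Let $w=\chi_{R(I)}-\chi_{L(I)}$, and let $s$ be a regular schedule minimizing $ws$. We show that $s$ places $\rho(I)$ tasks of $R(I)$ in $I$. By time reversal it also places $\lambda(I)$ tasks of $L(I)$ there, and (7) follows.

Suppose that a regular schedule $s'$ places more tasks of $R(I)$ in $I$ than $s$ does. Let $X$ and $X'$ be the sets of tasks completed by time $\gamma$ in $s$ and $s'$, and put

$$
z=s+p(\chi_X-\chi_{X'}).
$$

We have $L(I)\subseteq X\cap X'$ and $|R(I)\cap X|<|R(I)\cap X'|$. Hence $wz<ws$, so $z\notin P^{\rm reg}$.

Take any $K\subseteq N$, and set $a=|K\cap X|$ and $b=|K\cap X'|$. For $a<i\le b$, the $i$-th smallest start in $K$ is at least $\gamma$ in $s$ and at most $\gamma-p$ in $s'$. By Proposition 9, its value in $s$ exceeds the $i$-th smallest term of $f(K)$ by at least $p$. For every other $i$, its value in $s$ is at least that term. Therefore $s(K)-f(K)\ge p(b-a)$. Symmetrically, $g(K)-s(K)\ge p(a-b)$. Since $z(K)=s(K)+p(a-b)$, the point $z$ satisfies (6). This contradicts (b).

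**(d) implies (a).** Fix an order $\prec$, and let $\sigma$ be its stable assignment. Let $\omega$ be strictly decreasing along $\prec$ and let $\tau$ be strictly increasing along the slots. Every improving swap decreases

$$
\sum_j\omega_j\tau_{\sigma(j)}. \tag{9}
$$

A minimizer of (9) is therefore stable, and it equals $\sigma$ by Lemma 11. By continuity, $\sigma$ also minimizes (9) when $\omega$ is only non-increasing and $\tau$ is only non-decreasing.

Now partition $N$ into two ordered sets $N^+$ and $N^-$. Let $\prec$ list $N^+$, then the dummies, then $N^-$. Define $s_j=e_{\sigma(j)}$ on $N^+$ and $s_j=l_{\sigma(j)}$ on $N^-$. Tasks in the same period can always be swapped, so within each period they appear in the order $\prec$. By Lemma 6(ii), $s$ is a regular schedule. Taking $(\omega,\tau)=(\chi_K,e)$ or $(-\chi_K,l)$ and using (8), we obtain

$$
\begin{aligned}
s(K)&=f(K)\quad\text{for every initial segment $K$ of $N^+$},\\
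s(K)&=g(K)\quad\text{for every final segment $K$ of $N^-$}.
\end{aligned}\tag{10}
$$

Given $w\in\mathbb R^N$, take $N^+=\{j:w_j\ge0\}$ and order both parts by non-increasing $w_j$. Then $w$ is a nonnegative combination of the vectors $\chi_K$ from the first line of (10) and the vectors $-\chi_K$ from the second. Thus $wx\ge ws$ for every solution $x$ of (6). As $w$ is arbitrary, (6) describes $P^{\rm reg}$.

It remains to verify (1). Choosing $A\cap B$ and $A\cup B$ as initial segments of $N^+$ gives

$$
f(A\cup B)+f(A\cap B)=s(A)+s(B)\ge f(A)+f(B).
$$

The inequality for $g$ is symmetric. Choosing $B\setminus A$ initial in $N^+$ and $A\setminus B$ final in $N^-$ gives

$$
g(A\setminus B)-f(B\setminus A)=s(A)-s(B)\le g(A)-f(B).
$$

Hence $(f,g)$ is strong. □

**Corollary 13** *Suppose that the instance is regular, and that any two windows are nested or share less than $p$ units of time. Then $P$ is the g-polymatroid (6).*

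*Proof* Every overlap $I$ of crossing windows has $m(I)=0$. No regular schedule places a task in it, so both sides of (7) vanish. □

For one window $[r,d]$ and constant $\delta$, we have $m_1=n$ and

$$
e_{1,i}=r+p\lfloor (i-1)/\delta\rfloor,\qquad l_{1,n+1-i}=d-p-p\lfloor (i-1)/\delta\rfloor .
$$

Corollary 13 then gives Theorems 8 and 13 of [10]. With crossing windows, both outcomes occur.

*Example 1* Let $p=1$ and $\delta\equiv1$, and take the windows $[1,4]$, $[2,5]$, $[1,5]$. The only overlap is $[2,4]$. It has two slots, $N(I)=\emptyset$ and $\lambda(I)=\rho(I)=1$. Hence $P$ is the g-polymatroid

$$
1\le s_1\le3,\quad 2\le s_2\le 4,\quad 1\le s_3\le4,\quad 3\le s_j+s_k\le7\ \ (j\ne k),\quad 6\le s(N)\le 9.
$$

Now lower $d_1$ to $3$. The overlap has one slot, while $\lambda(I)=\rho(I)=1$ as before, so (7) fails. Indeed, $(2,2,3)$ satisfies (6) but violates the valid inequality $s_2-s_1\ge1$.

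## 4 The polytope without the regularity assumption

In general, a task that runs across the boundary of two periods may use capacity that no slot represents. Let $I$ be a run covering the time interval $[\gamma,\gamma']$.

- $I$ *overflows forward* if, in some schedule, more than $m(I)$ tasks with $r_j\ge\gamma$ start before $\gamma'$.
- $I$ *overflows backward* if, in some schedule, more than $m(I)$ tasks with $d_j\le\gamma'$ finish after $\gamma$.

We say that $I$ *overflows* if either occurs.

**Lemma 14** *No run overflows if and only if $P^{\rm reg}\neq\emptyset$ and every schedule satisfies (6). This can be decided in polynomial time.*

*Proof* By time reversal, it suffices to treat forward overflow and the lower bounds in (6). Put $K_\gamma=\{j:r_j\ge\gamma\}$. In this proof, the *time* of a slot is its $e$-value. A set of tasks can be *advanced* in a schedule $s$ if its members $j$ can be given distinct slots with times in $[r_j,s_j]$.

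We first show that no run overflows forward if and only if $N$ can be advanced in every schedule. If $N$ can be advanced, the tasks of $K_\gamma$ starting before $\gamma'$ receive slots of $I$, so there are at most $m(I)$ of them.

Conversely, assume that there is no forward overflow. Let $\gamma$ be a release date and $\theta\ge\gamma$ a start time, with $\gamma_{h-1}\le\theta<\gamma_h$. By Lemma 1, we must show that the tasks of $K_\gamma$ starting by $\theta$ do not outnumber the slots with times in $[\gamma,\theta]$. If no slot of period $h$ has a time after $\theta$, this follows from the run covering $[\gamma,\gamma_h]$. Otherwise $\theta<\gamma_h-p$, so the starts in $[\gamma_{h-1},\theta]$ form a packing and Lemma 6(i) bounds their number. The earlier starts of $K_\gamma$, if any, are bounded through the run covering $[\gamma,\gamma_{h-1}]$.

Advancing $N$ in $s$ gives a regular schedule that is componentwise at most $s$. So the absence of forward overflow implies $P^{\rm reg}\ne\emptyset$ and $s(K)\ge f(K)$ for all $K$.

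Suppose instead that $N$ cannot be advanced in some schedule $s$. List the tasks by start time, and let $X$ be the shortest initial segment that cannot be advanced. Let $z$ be its last task and $\theta=s_z$. An interval violating Lemma 1 for $X$ must contain $[r_z,\theta]$, and may be taken to end at $\theta$. So there is a release date $\gamma$ such that $K=X\cap K_\gamma$ contains $z$ and outnumbers the slots with times in $[\gamma,\theta]$.

Advance $X\setminus\{z\}$, leave the other tasks in place, and call the result $s'$. Before $\theta$ only advanced tasks run, and they use distinct slots. From $\theta$ on, any task running in $s'$ also runs in $s$. Hence $s'$ is a schedule. In it, $K\setminus\{z\}$ fills all slots with times in $[\gamma,\theta]$, task $z$ starts at $\theta$, and the rest of $K_\gamma$ starts no earlier than $\theta$. If $P^{\rm reg}\ne\emptyset$, then $f(K)$ is a sum of the times of $|K|$ distinct slots, all at least $\gamma$. Therefore $s'(K)<f(K)$. This proves the equivalence.

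For the algorithm, consider each release date $\gamma$ and each initial segment, possibly empty, of the slots with times at least $\gamma$. Fill these slots in order by the earliest-deadline rule [7]: each slot receives an unused, already released task of $K_\gamma$ with smallest deadline. Discard the trial if there is no such task. Using Remark 5, test whether some schedule extends this choice and starts a further task of $K_\gamma$ strictly before the time of the next slot. That time is $+\infty$ if there is no next slot.

If a test succeeds, more tasks of $K_\gamma$ start before that time than there are slots for them, so $N$ cannot be advanced. Conversely, take the schedule $s'$ above and go through the slots with times in $[\gamma,\theta]$ in order. If the current slot holds $j$ and the rule selects $k\ne j$, then $k$ starts no earlier than $j$ and $d_k\le d_j$. Exchanging their start times gives a schedule. At the end these slots are filled by the rule and a further task of $K_\gamma$ starts at $\theta$, so that test succeeds. □

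**Theorem 15** *For every instance of (2)–(3) with $P\ne\emptyset$, the following are equivalent and can be tested in polynomial time.*

(i) *No run overflows, and the overlap condition holds.*

(ii) *The instance is regular, and $P$ is a g-polymatroid.*

*When they hold, $(f,g)$ is strong and $P$ is described by (6).*

*Proof* Assume (i). By Lemma 14, regular schedules exist, so the overlap condition is well defined, and $P$ satisfies (6). By Theorem 12, (6) describes the g-polymatroid $P^{\rm reg}\subseteq P$. This gives (ii). Conversely, (ii) gives the overlap condition by Theorem 12 and the absence of overflow by Lemma 14. The test consists of Lemma 14 and $O(n^2)$ systems of the form (4). □

The windows are *tight* if each $r_j$ is the start of $j$ in some schedule, and each $d_j$ is its completion in some schedule. By Remark 5, windows can be tightened in polynomial time, and this does not change $P$. When tasks run one at a time, regularity is then a consequence of the g-polymatroid property.

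**Proposition 16** *If $\delta\le1$, the windows are tight and $P$ is a g-polymatroid, then the instance is regular.*

*Proof* Otherwise, some extreme point has a task running across a release date or a deadline. By time reversal, assume that this task starts at $\theta$, where $\theta<r_k<\theta+p$. Among the extreme points in which some task starts at $\theta$, choose $s$ with $s_k$ minimum. Let $j$ be the task with $s_j=\theta$.

Since $\delta\le1$, we have $s_k\ge\theta+p>r_k$. By tightness, $s$ does not minimize $s_k$ over $P$, so an adjacent extreme point $s'$ has $s'_k<s_k$. By the choice of $s$, we have $s'_j\neq\theta$. By Theorem 3(i), only the coordinates $j$ and $k$ change, and

$$
(s_j,s_k)=(\theta,x+\Delta),\qquad(s'_j,s'_k)=(\theta+\Delta,x),
$$

where $\Delta>0$ and $x\ge r_k>\theta$. A task starting at any of these four times runs while $\delta=1$ and avoids all tasks other than $j$ and $k$.

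**Case 16.1** $\theta+\Delta+p\le x$. Then $(\theta,x)$ and $(\theta+\Delta,x+\Delta)$ give schedules.

**Case 16.2** $x+p\le\theta+\Delta$. Then $\theta<x<\theta+\Delta<x+\Delta$ and $\Delta>p$. So $(\theta,\theta+\Delta)$ and $(x,x+\Delta)$ give schedules.

In both cases the two new schedules lie off the segment $[s,s']$, because their values of $s_j+s_k$ differ from $\theta+x+\Delta$. Their midpoint lies on that segment. This is impossible for an edge. □

Theorem 15 and Proposition 16 give the following.

**Theorem 17** *Let $\delta\le1$, let $p$ be arbitrary, and let the windows be tight. Then $P$ is a g-polymatroid if and only if no run overflows and the overlap condition holds. Consequently, for $\delta\le1$ and arbitrary windows, the property can be recognized in polynomial time.*

*Example 2* Let $p=2$, with windows $[0,5]$ and $[1,5]$. The period $[0,1]$ has no slot, and it overflows because task 1 can start at $0$. For $\delta\equiv1$, the extreme points of $P$ are $(0,2)$, $(0,3)$, $(1,3)$, $(3,1)$, and $s_1+3s_2\ge6$ defines a facet. For $\delta\equiv2$, the polytope is a box, although the period still overflows. So the assumption $\delta\le1$ cannot be omitted from Theorem 17.

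Finally, the result of [10] on two constraints carries over.

**Corollary 18** *Consider two constraints (2)–(3) on task sets $N_0$ and $N_1$, each with its own processing time, capacity function and windows. If each satisfies Theorem 15(i), the union of their systems (6) is TDI. For integer data, it defines an integral relaxation of their conjunction.*

*Proof* Both pairs are strong, so Theorem 3(ii) applies. For integer data, $\Theta\subseteq\mathbb Z$ and the right-hand sides (5) are integers. □

## 5 Conclusions

The submodular/supermodular representation of the cumulative constraint needs neither a common window nor a constant capacity. For tasks of equal length and equal demand, we have determined exactly when it exists in two settings: regular instances, which include unit lengths with integer data, and capacity at most one. In both, the answer and the right-hand side of each inequality can be computed in polynomial time.

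For non-regular instances with larger capacity, our conditions are not necessary (Example 2), and we leave a characterization open. We have also not identified which of the inequalities (6) define facets.

## Appendix

We prove Lemma 11. The argument follows the scheme of Newman's lemma [12]. It also uses the fact that permutations restricted to intervals are connected by transpositions [3], whose short proof we include.

*Proof* Fix $\prec$. Improving swaps decrease (9) for a fixed strictly monotone pair $(\omega,\tau)$. So from any assignment they lead to a stable one, which we call an *outcome* of that assignment. We claim that every assignment has only one outcome.

The claim suffices. Every swap is improving in one of its two directions, so assignments that differ by a swap then have the same outcome. Moreover, swaps connect all assignments. To see this, go through the slots in order. Suppose the current slot lies in period $h$ and holds $j$. Among the tasks $k$ in this or a later slot with $\alpha_k\le h$, select one with smallest $\beta_k$, breaking ties by index. Since $\beta_k\le\beta_j$, it can be swapped with $j$ if $k\ne j$. The final assignment does not depend on the initial one.

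We prove the claim by induction on the value of (9). Let $\sigma$ be an assignment that is not stable. By induction, each improving swap of $\sigma$ leads to an assignment with a unique outcome. Call two such swaps *equivalent* if these outcomes coincide. We must show that any two are equivalent.

Swaps on disjoint pairs of tasks commute and remain improving, so they are equivalent. Otherwise the two swaps involve three tasks. Number their slots $1,2,3$ in increasing order. Among these slots, each of the three tasks can use $\{1,2\}$, $\{2,3\}$ or $\{1,2,3\}$.

**Case 1** The sets $\{1,2\}$ and $\{2,3\}$ do not both occur.

By symmetry, assume that $\{2,3\}$ does not occur. Apply improving swaps among the three tasks for as long as possible. At the end, slot 3 holds the $\prec$-last of the tasks that can use it, and the other two tasks are in the order $\prec$. This arrangement is unique, so the two swaps are equivalent.

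**Case 2** A task $j$ can use exactly $\{1,2\}$, and a task $k$ can use exactly $\{2,3\}$.

Neither $j$ nor $k$ is a dummy, and they cannot be swapped with each other. Each is therefore swapped with the third task $u$. So $j,u,k$ occupy slots $1,2,3$, and $k\prec u\prec j$. The periods $h_1,h_2,h_3$ of these slots satisfy

$$
h_1<\alpha_k\le h_2\le\beta_j<h_3,\qquad V_u\supseteq\{h_1,\dots,h_3\}.
$$

Define

$$
\alpha^*=\min\{\alpha_i: i\in N,\ \alpha_i>h_1,\ \beta_i\ge h_3\},\qquad
\beta^*=\max\{\beta_i: i\in N,\ \alpha_i<\alpha^*,\ \beta_i<h_3\}.
$$

Task $k$ qualifies for the minimum and task $j$ for the maximum. Hence

$$
h_1<\alpha^*\le\alpha_k\le h_2\le\beta_j\le\beta^*<h_3 .
$$

The tasks attaining $\beta^*$ and $\alpha^*$ have crossing windows with overlap $I=\{\alpha^*,\dots,\beta^*\}$. Also $j\in L(I)$ and $k\in R(I)$, while $u$ belongs to none of $N(I)$, $L(I)$, $R(I)$.

Swapping $j$ with $u$ brings one more task of $L(I)$ into $I$. So $\sigma$ places at most $\lambda(I)-1$ such tasks there. Likewise, it places at most $\rho(I)-1$ tasks of $R(I)$ there. By (7), at least two slots of $I$ hold tasks outside $N(I)\cup L(I)\cup R(I)$. Let $v\ne u$ be one of these tasks.

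If $v$ is not a dummy, then $\alpha_v<\alpha^*$ and $\beta_v>\beta^*$. The definition of $\beta^*$ gives $\beta_v\ge h_3$, and the definition of $\alpha^*$ then gives $\alpha_v\le h_1$. So $V_v\supseteq\{h_1,\dots,h_3\}$, which also holds if $v$ is a dummy.

Reversing both the slot order and $\prec$ if necessary, assume that the four tasks appear in the order $j,u,v,k$. Each of $u,v,k$ can use all three slots held by these three tasks.

**Subcase 2.1** $k\prec v$.

The swap of $v$ and $k$ is improving. It is disjoint from the swap of $j$ and $u$, hence equivalent to it. By Case 1, it is also equivalent to the swap of $u$ and $k$.

**Subcase 2.2** $v\prec k$.

Then $v\prec u$, so the swap of $u$ and $v$ is improving. By Case 1, it is equivalent to the swap of $u$ and $k$. Both $u$ and $v$ can use all three slots held by $j,u,v$. So by Case 1 it is also equivalent to the swap of $j$ and $u$.

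In both subcases, the two original swaps are equivalent. □
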